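# Push-Pull Solves Monotone Problems without Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent-ascent with a constant stepsize diverges on bilinear games. We show that running it through the unmodified Push-Pull method removes this defect when the two mixing matrices are suitably mismatched. We consider solvable unconstrained problems on $n\ge2$ nodes whose local operators are monotone and $L$-Lipschitz. On every connected undirected graph we construct weights for which the iterates converge, with a stepsize that does not depend on the spectral gap. With a smaller constant stepsize, the squared residual of the last iterate is $O(1/T)$. With noisy oracles and a stepsize tuned to $T$, the time averages attain linear speedup asymptotically. Finally, the largest stepsize at which any primitive weights keep Push-Pull stable on all such problems is $\Theta(\sqrt h/L)$, where $h=\min_S|\mathcal N(S)|/|S|$ measures how far the graph is from satisfying Hall's condition.

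## 1 Introduction

A network of $n$ nodes seeks a zero of $F=\frac1n\sum_iF_i$, where node $i$ holds a monotone operator $F_i$. The main example is $F_i=(\nabla_pf_i,-\nabla_qf_i)$ for a convex-concave function $f_i(p,q)$. The Push-Pull method [3, 4] uses a row-stochastic matrix $A$ and a column-stochastic matrix $B$:

$$\mathbf x^{(k+1)}=A\mathbf x^{(k)}-\alpha\mathbf y^{(k)},\qquad \mathbf y^{(k+1)}=B\mathbf y^{(k)}+\mathbf g^{(k+1)}-\mathbf g^{(k)}.\tag{1}$$

Here $\mathbf g^{(k)}$ stacks the local oracle values, all nodes start at $x^{(0)}$, and $\mathbf y^{(0)}=\mathbf g^{(0)}$. For $n=1$, this is gradient descent-ascent.

### 1.1 Motivation

Let $\pi_A,\pi_B$ be the Perron probability vectors, $c=n\pi_A^\top\pi_B$, $A_\infty=\mathbb 1\pi_A^\top$ and $B_\infty=\pi_B\mathbb 1^\top$. The average $\pi_A^\top\mathbf x^{(k)}$ takes a centralized step with stepsize $c\alpha$, perturbed by the residual $\alpha\pi_A^\top(I-B_\infty)\mathbf y^{(k)}$. The multi-step analysis of [1, 2] obtains linear speedup by showing that this residual telescopes. Indeed, with $\phi^\top=\pi_A^\top\sum_{j\ge0}(B^j-B_\infty)$,

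$$\pi_A^\top(I-B_\infty)\mathbf y^{(k)}=\phi^\top(\mathbf g^{(k+1)}-\mathbf g^{(k)})-\phi^\top(\mathbf y^{(k+1)}-\mathbf y^{(k)}).$$

Optimistic methods stabilize games by adding a difference of consecutive gradients on purpose. This suggests two questions.

- **Q1.** Can the Push-Pull residual replace optimism, so that (1) solves problems on which its centralized version diverges?
- **Q2.** Which property of the graph determines how large the stepsize can then be?

### 1.2 Earlier work

Qureshi and Khan [5] analyze descent-ascent with gradient tracking and no extrapolation. They assume doubly stochastic weights, strong concavity and a full-rank coupling. For general convex-concave problems, Malitsky and Tam [6] add a reflection term to PG-EXTRA, and note that the version without it already fails on one node. Later decentralized methods also change the iteration [7, 8, 9].

The closest mechanism is dissipative descent-ascent [10], which damps oscillations through an extra filtered copy of the variables. Its discrete-time guarantees cover bilinear and strongly convex-strongly concave problems. Another remedy uses negative stepsizes [11]. We know of no earlier convergence result for (1) itself on merely monotone problems.

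We borrow the primal-dual view of gradient tracking [12], the energy viewpoint of [10], and the use of nonincreasing potentials for last-iterate rates [13, 14].

### 1.3 Main results

Theorem 1 answers Q1 positively, using only a choice of weights. Theorem 2 gives, for a smaller stepsize, the same last-iterate order as the centralized optimistic method [13, 14]. Theorem 3 extends linear speedup to stochastic monotone problems for these weights. Theorem 4 answers Q2, up to absolute constants, on every connected undirected graph.

The construction also works on strongly connected digraphs, provided that pushing uses the reversed pull arcs. Some restriction is unavoidable, since no weights work on a one-way cycle with $n\ge5$ nodes. Our numerical constants are very conservative.

## 2 Notations

Points of $\mathbb R^d$ are rows, and bold symbols are $n\times d$ matrices with the Frobenius norm. We write $\mathbf F(\mathbf x)=[F_1(x_1);\dots;F_n(x_n)]$, $\bar g=\frac1n\mathbb 1^\top\mathbf g$, $P=I-\frac1n\mathbb 1\mathbb 1^\top$, $\langle \mathbf u,\mathbf v\rangle_S=\langle \mathbf u,S\mathbf v\rangle$ and $\Delta\mathbf u^{(k)}=\mathbf u^{(k+1)}-\mathbf u^{(k)}$. Put

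$$D=2I-A-B,\qquad K=(I-B)(I-A).$$

**Assumption 1.** We have $n\ge2$, each $F_i:\mathbb R^d\to\mathbb R^d$ is monotone and $L$-Lipschitz, and $F(x^\star)=0$ for some $x^\star$.

Let $\mathbf g^\star=\mathbf F(\mathbb 1x^\star)$ and $\zeta^2=\|\mathbf g^\star\|^2/n$. Outside Section 5, the oracle is exact: $\mathbf g^{(k)}=\mathbf F(\mathbf x^{(k)})$.

**Split weights.** Take any irreducible doubly stochastic matrix $W$. Let $\nu_i=1-W_{ii}$, and let $\mu$ and $\bar\nu$ be the minimum and the mean of the $\nu_i$. Color the nodes red and blue so that

$$\sum_{j\text{ of the color opposite to }i}(W_{ij}+W_{ji})\ge\nu_i\quad\text{for every }i.\tag{2}$$

Such a coloring exists, because recoloring a violating node increases the weight of the cut. Set

$$\theta_i=\tfrac14\sqrt{\mu/\nu_i}\ \ \text{(red)},\qquad \theta_i=1-\tfrac14\sqrt{\mu/\nu_i}\ \ \text{(blue)}.$$

With $\varepsilon=10^{-4}$, $\mathcal L=\varepsilon(I-W)$ and $\Theta=\mathrm{Diag}(\theta)$, define

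$$A=I-\Theta\mathcal L,\qquad B=I-\mathcal L^\top(I-\Theta).\tag{3}$$

Thus blue nodes mostly pull and red nodes mostly push. The matrices are primitive, and they are row- and column-stochastic respectively. Sections 3–5 use these weights.

We have $K=\mathcal L^\top R\mathcal L$ with $R=\Theta(I-\Theta)=\mathrm{Diag}(\rho_i)$. Let $\gamma^2$ be the smallest positive eigenvalue of $K$. Let $\Lambda=\mathrm{Diag}(\lambda_i)$, where $\lambda_i=3$ for red nodes and $\lambda_i=1$ for blue nodes. Finally, put $M=64/(\varepsilon\mu)$ and

$$\mathcal E(\mathbf u)=\langle\mathbf u,\mathcal L\mathbf u\rangle=\frac\varepsilon2\sum_{i,j}W_{ij}\|u_i-u_j\|^2,\qquad N(\mathbf u)=\frac1\mu\sum_i\nu_i\|u_i\|^2\ge\|\mathbf u\|^2.$$

## 3 Analysis: Basic

### 3.1 Technical Lemmas

**Lemma 1.** There is $t\in\mathbb R$ such that

$$\sum_i\frac{\theta_i-t}{\rho_i}=0,\qquad n+\sum_i\frac{(\theta_i-t)^2}{\rho_i}=\frac nc.\tag{4}$$

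Moreover, $\frac34\sqrt{\mu/\bar\nu}\le c\le1$ and $\gamma\le\varepsilon\mu$.

*Proof.* Let $S_A=\sum_i1/\theta_i$ and $S_B=\sum_i1/(1-\theta_i)$, so that $\sum_i1/\rho_i=S_A+S_B$. The Perron vectors have entries $1/(S_A\theta_i)$ and $1/(S_B(1-\theta_i))$. Hence $n/c=S_AS_B/(S_A+S_B)$.

The choice $t=S_B/(S_A+S_B)$ gives the first identity. The second sum then equals $\sum_i(\theta_i-t)/(1-\theta_i)=(1-t)S_B-n$. This proves (4), and so $c\le1$.

The lower bound on $c$ follows from $n/c\le\frac14\sum_i1/\rho_i$ and $\rho_i\ge\frac3{16}\sqrt{\mu/\nu_i}$. For a node with $\nu_i=\mu$, we have $\gamma^2(1-1/n)\le K_{ii}\le\varepsilon^2\mu^2/2$. ∎

**Lemma 2 (Damping).** For all $\mathbf u,\mathbf v$,

$$\max\{\|\mathcal L\mathbf u\|^2,\|\mathcal L^\top\mathbf u\|^2\}\le2\varepsilon\mathcal E(\mathbf u)\le4\varepsilon^2\mu N(\mathbf u),\qquad \|R\mathcal L\mathbf u\|^2\le\frac{\varepsilon\mu}8\mathcal E(\mathbf u),\tag{5}$$

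$$\langle\mathbf u,D\mathbf u\rangle=\mathcal E(\mathbf u),\qquad \langle\mathbf v,D\mathbf v\rangle_\Lambda\ge\frac{\varepsilon\mu}{16}N(\mathbf v).\tag{6}$$

*Proof.* By Cauchy–Schwarz, $\|(\mathcal L\mathbf u)_i\|^2\le\varepsilon^2\nu_i\sum_jW_{ij}\|u_i-u_j\|^2$, and likewise for the transpose. Combining this with $\nu_i\le1$, $\rho_i^2\nu_i\le\mu/16$ and $\|u_i-u_j\|^2\le2\|u_i\|^2+2\|u_j\|^2$ gives (5).

The identity in (6) follows from $D=\Theta\mathcal L+\mathcal L^\top(I-\Theta)$. For the inequality, put $m_{ij}=\theta_i\lambda_i+(1-\theta_i)\lambda_j$. Since $W$ is doubly stochastic,

$$\langle\mathbf v,D\mathbf v\rangle_\Lambda=\frac\varepsilon2\sum_{i,j}W_{ij}\Big[\lambda_i\|v_i\|^2+\lambda_j\|v_j\|^2-2m_{ij}\langle v_i,v_j\rangle\Big].$$

For equal colors, the bracket is $\lambda_i\|v_i-v_j\|^2\ge0$. For opposite colors, $1\le m_{ij}\le3/2$ and $\lambda_i\lambda_j=3$. The bracket is then at least

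$$(1-\sqrt3/2)\big(\lambda_i\|v_i\|^2+\lambda_j\|v_j\|^2\big)\ge\tfrac18\big(\|v_i\|^2+\|v_j\|^2\big).$$

Now apply (2). ∎

Inequality (6) is where the mismatch helps. The matrix $D$ damps every velocity, including one shared by all nodes. For doubly stochastic weights, $D\mathbb 1=0$.

### 3.2 Basic Transformation

Let $\mathbf g^{(k)}$ be any input sequence in (1), and put $\mathbf v^{(k)}=\Delta\mathbf x^{(k)}$. Eliminating $\mathbf y$ gives

$$\Delta\mathbf v^{(k)}=-D\mathbf v^{(k)}-K\mathbf x^{(k)}-\alpha\Delta\mathbf g^{(k)},\qquad\mathbf v^{(0)}=-\alpha\mathbf g^{(0)}.\tag{7}$$

For any reference point $z\in\mathbb R^d$, set $\mathbf u^{(k)}=\mathbf x^{(k)}-\mathbb 1z$, $\mathbf f^{(k)}=\mathbf g^{(k)}-\mathbf g^\star$ and

$$\mathbf p^{(k)}=\alpha\mathcal LK^\dagger\mathbf g^\star+R^{-1}(\theta-t\mathbb 1)(x^{(0)}-z)+\sum_{j<k}\mathcal L\mathbf x^{(j)}.$$

Then

$$\Delta\mathbf u^{(k)}=-D\mathbf u^{(k)}-\mathcal L^\top R\mathbf p^{(k)}-\alpha\mathbf f^{(k)},\qquad\Delta\mathbf p^{(k)}=\mathcal L\mathbf u^{(k)}.\tag{8}$$

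The first equation holds at $k=0$ because $D\mathbb 1=-\mathcal L^\top\theta$ and $KK^\dagger\mathbf g^\star=\mathbf g^\star$. Equation (7) propagates it to all $k$. By (4), we have $\mathbb 1^\top\mathbf p^{(k)}=0$ and

$$\|\mathbf u^{(0)}\|^2+\|\mathbf p^{(0)}\|_R^2\le\frac{2n}c\|x^{(0)}-z\|^2+\frac{2n\alpha^2\zeta^2}{\gamma^2}.\tag{9}$$

### 3.3 Descent Lemma

**Lemma 3.** Let $(\mathbf u,\mathbf p,\mathbf f)$ be any sequences satisfying (8). Put $\mathbf v=\Delta\mathbf u$ and $V=\|\mathbf u\|^2+\|\mathbf p\|_R^2+M\|\mathbf v\|_\Lambda^2$. At every time $k$,

$$\Delta V\le-\mathcal E(\mathbf u)-3N(\mathbf v)-2\alpha\langle\mathbf u,\mathbf f\rangle-2M\alpha\langle\mathbf v,\Delta\mathbf f\rangle_\Lambda+9M\alpha^2\|\Delta\mathbf f\|^2.$$

*Proof.* Write $\mathcal E=\mathcal E(\mathbf u)$ and $N=N(\mathbf v)$. When we expand the squares, the terms $\langle\mathcal L\mathbf u,R\mathbf p\rangle$ cancel. Hence

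$$\Delta\big(\|\mathbf u\|^2+\|\mathbf p\|_R^2\big)=-2\mathcal E-2\alpha\langle\mathbf u,\mathbf f\rangle+\|\mathbf v\|^2+\|\mathcal L\mathbf u\|_R^2,\tag{10}$$

and the last term is at most $\varepsilon\mathcal E/2$.

Next, $\Delta\mathbf v=-D\mathbf v-K\mathbf u-\alpha\Delta\mathbf f$. By (5), $\|D\mathbf v\|^2\le16\varepsilon^2\mu N$ and $\|K\mathbf u\|^2\le\varepsilon^3\mu\mathcal E/2$. Therefore

$$\|\Delta\mathbf v\|_\Lambda^2\le144\varepsilon^2\mu N+\tfrac92\varepsilon^3\mu\mathcal E+9\alpha^2\|\Delta\mathbf f\|^2.\tag{11}$$

Again by (5),

$$2|\langle\mathbf v,K\mathbf u\rangle_\Lambda|\le2\|\mathcal L\Lambda\mathbf v\|\,\|R\mathcal L\mathbf u\|\le12\varepsilon\mu\sqrt{\varepsilon N\mathcal E/8}\le\frac{\varepsilon\mu}{32}N+144\varepsilon^2\mu\mathcal E.$$

Using (6) and $144\varepsilon\le1/32$, we obtain

$$\Delta\|\mathbf v\|_\Lambda^2\le-\frac{\varepsilon\mu}{16}N+145\varepsilon^2\mu\mathcal E-2\alpha\langle\mathbf v,\Delta\mathbf f\rangle_\Lambda+9\alpha^2\|\Delta\mathbf f\|^2.$$

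Multiply by $M$ and add (10). The coefficient of $\mathcal E$ is at most $-2+9281\varepsilon<-1$, and $\|\mathbf v\|^2-4N\le-3N$. ∎

### 3.4 Main Theorem: Basic

Define

$$\mathcal R_k=c\alpha^2\|\bar g^{(k)}\|^2+\frac{\gamma^2}n\|P\mathbf x^{(k)}\|^2,\qquad\Phi=\frac{\|x^{(0)}-x^\star\|^2}c+\frac{\alpha^2\zeta^2}{\gamma^2}.$$

By Lipschitz continuity, $\|F(\bar x^{(k)})\|^2\le2\max\{1/(c\alpha^2),L^2/\gamma^2\}\,\mathcal R_k$.

**Theorem 1.** Under Assumption 1, run (1) with the weights (3) and $0<\alpha\le\varepsilon\sqrt\mu/L$. Then all local iterates converge to a common zero of $F$, and $\sum_{k\ge0}\mathcal R_k\le3\Phi$.

*Proof.* Apply Lemma 3 with $z=x^\star$. Both inner products are nonnegative, since every $F_i$ is monotone and $\Lambda$ is diagonal. Also $9M\alpha^2L^2\le576\varepsilon<1$. Thus $V$ is nonincreasing, and

$$\sum_{k\ge0}\big[\mathcal E(\mathbf x^{(k)})+2N(\mathbf v^{(k)})\big]\le V^{(0)}\le3n\Phi.\tag{12}$$

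The last inequality uses (9) and

$$M\|\mathbf v^{(0)}\|_\Lambda^2\le6Mn\alpha^2\big(L^2\|x^{(0)}-x^\star\|^2+\zeta^2\big)\le n\Phi,$$

where $6M\alpha^2L^2\le1/c$ and $6M\le1/\gamma^2$ by Lemma 1.

Put $Q_k=\|\mathbf v^{(k)}\|^2+\|\mathcal L\mathbf x^{(k)}\|_R^2$. Since $\mathbb 1^\top\mathbf y=\mathbb 1^\top\mathbf g$ and $\mathbb 1^\top\mathcal L=0$, we have $\alpha n\bar g=-\mathbb 1^\top\mathbf v-(\theta-t\mathbb 1)^\top\mathcal L\mathbf x$. Cauchy–Schwarz and (4) give $nc\alpha^2\|\bar g^{(k)}\|^2\le Q_k$. Also $\gamma^2\|P\mathbf x^{(k)}\|^2\le Q_k$. Hence

$$n\mathcal R_k\le2Q_k\le\mathcal E(\mathbf x^{(k)})+2N(\mathbf v^{(k)}),\tag{13}$$

which proves the bound on the sum.

The iterates are bounded and $\mathcal R_k\to0$, so a subsequence converges to $\mathbb 1z$ with $F(z)=0$. Take this $z$ as the solution $x^\star$. Along the subsequence, $\mathbf u,\mathbf v,\mathbf f\to0$, so (8) gives $\mathcal L^\top R\mathbf p\to0$.

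The columns of $\mathbf p$ lie in $\mathbb 1^\perp=\operatorname{range}\mathcal L$, on which $\mathcal L^\top R$ is injective. Hence $V\to0$ along the subsequence. Since $V$ is nonincreasing, the whole sequence converges. ∎

For example, on any connected regular graph we may take $W$ to be the normalized adjacency matrix. Then $\mu=1$ and $c\ge3/4$, so both $\alpha$ and $c\alpha$ can be of order $1/L$.

## 4 Convergence Analysis: Last Iterate

We will apply Lemma 3 to the differences of the iterates. This brings in second differences of $\mathbf g$, although no regularity of the Jacobians is assumed. Monotonicity supplies the missing bound.

### 4.1 Technical Lemma

**Lemma 4 (Three points).** Let $\Psi$ be monotone and $L$-Lipschitz on a Euclidean space. Given points $x_-,x_0,x_+$, put

$$a=x_+-2x_0+x_-,\qquad q=\Psi(x_+)-2\Psi(x_0)+\Psi(x_-),$$

$$m=\sum_\pm\langle\Psi(x_\pm)-\Psi(x_0),x_\pm-x_0\rangle.$$

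Then $\|q\|\le L\|a\|+\sqrt{8Lm}$.

*Proof.* We may assume $\|q\|>L\|a\|$. For $\tau>0$, write $\Psi(x_0+\tau q)=\Psi(x_0)+e$, where $\|e\|\le L\tau\|q\|$. Add the monotonicity inequalities between $x_0+\tau q$ and the two points $x_\pm$:

$$0\le m-\tau\|q\|^2-\langle e,a\rangle+2\tau\langle e,q\rangle\le m-\tau\|q\|\big(\|q\|-L\|a\|\big)+2L\tau^2\|q\|^2.$$

Choose $\tau\|q\|=(\|q\|-L\|a\|)/(4L)$. ∎

### 4.2 Main Theorem

**Theorem 2.** In the setting of Theorem 1, suppose that $\alpha\le1/(160M^2L)$, which is an absolute multiple of $\mu^2/L$. Then for every $T\ge0$,

$$\mathcal R_T\le\frac{12\,\Phi}{T+1}.$$

*Proof.* By (7), the triple $(\mathbf v,\mathcal L\mathbf x,\Delta\mathbf g)$ satisfies (8). Its energy is $U_k=Q_k+M\|\Delta\mathbf v^{(k)}\|_\Lambda^2$. Let $m_k=\langle\mathbf v^{(k)},\Delta\mathbf g^{(k)}\rangle\ge0$. Lemma 3 and Young's inequality give

$$U_{k+1}-U_k\le-2\|\Delta\mathbf v^{(k)}\|^2-2\alpha m_k+10M^2\alpha^2\|\Delta^2\mathbf g^{(k)}\|^2.$$

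Lemma 4, applied to $\mathbf F$, gives

$$\|\Delta^2\mathbf g^{(k)}\|^2\le2L^2\|\Delta\mathbf v^{(k)}\|^2+16L(m_k+m_{k+1}).$$

By the stepsize condition, $U_{k+1}-U_k\le\alpha(m_{k+1}-m_k)$. So $U_k-\alpha m_k$ is nonincreasing. It is at least $Q_k/2$, because $m_k\le L\|\mathbf v^{(k)}\|^2$.

By (11), $M\|\Delta\mathbf v\|_\Lambda^2\le9792\varepsilon N(\mathbf v)+288\varepsilon^2\mathcal E(\mathbf x)$. Together with (13), this gives $U_k\le\mathcal E(\mathbf x^{(k)})+2N(\mathbf v^{(k)})$. Now (12) yields

$$\tfrac12(T+1)Q_T\le\sum_{k\le T}U_k\le3n\Phi,$$

and (13) completes the proof. ∎

## 5 Convergence Analysis and Linear Speedup

### 5.1 Transfer Function

This subsection applies to any primitive $A,B$. Put $Z_S(s)=\sum_{k\ge0}(S^k-S_\infty)(1+s)^{-k-1}$ for $S=A,B$. Under the transform $\sum_k(\cdot)^{(k)}(1+s)^{-k-1}$, recursion (1) maps $\mathbf g$ to $\mathbf x-\mathbb 1x^{(0)}$ through multiplication by $-\alpha H(s)$, where

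$$H(s)=s\big((1+s)I-A\big)^{-1}\big((1+s)I-B\big)^{-1}=\frac{c}{ns}\mathbb 1\mathbb 1^\top+G(s),\tag{14}$$

$$G(s)=A_\infty Z_B(s)+Z_A(s)B_\infty+sZ_A(s)Z_B(s)=\sum_{j\ge0}G_j(1+s)^{-j-1}.$$

The coefficients $G_j$ decay geometrically.

### 5.2 Main Theorem

**Assumption 2.** We have $\mathbf g^{(k)}=\mathbf F(\mathbf x^{(k)})+\mathbf e^{(k)}$. Conditionally on the past, $\mathbf e^{(k)}$ has mean zero, $\mathbb E\|e_i^{(k)}\|^2\le\sigma^2$ and $\mathbb E\|\bar e^{(k)}\|^2\le\sigma^2/n$, where $\sigma>0$.

Fix $r>\|x^{(0)}-x^\star\|$. We use the standard restricted gap $\operatorname{Gap}(x)=\sup_{\|z-x^{(0)}\|\le r}\langle F(z),x-z\rangle$.

**Theorem 3.** Under Assumptions 1 and 2, run (1) with the weights (3) and $\alpha=r\sqrt n/(c\sigma\sqrt T)$. As $T\to\infty$, the time average $\hat x_i=\frac1T\sum_{k<T}x_i^{(k)}$ of every node satisfies

$$\mathbb E\operatorname{Gap}(\hat x_i)\le\frac{4\sigma r}{\sqrt{nT}}+O\!\left(\frac1T\right).$$

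Here $O(\cdot)$ may depend on the network and on the problem data, including $\sigma$ and $r$, but not on $T$.

*Proof.* By linearity, $\mathbf x=\tilde{\mathbf x}+\mathbf w$, where $\tilde{\mathbf x}$ is the output of (1) for the inputs $\mathbf F(\mathbf x^{(k)})$. By (14),

$$\mathbf w^{(k)}=\mathbb 1b^{(k)}+\boldsymbol\xi^{(k)},\qquad b^{(k)}=-c\alpha\sum_{j<k}\bar e^{(j)},\qquad\boldsymbol\xi^{(k)}=-\alpha\sum_{j<k}G_{k-1-j}\mathbf e^{(j)}.$$

Orthogonality of the noises gives $\mathbb E\|b^{(T)}\|^2\le r^2$, $\mathbb E\|\Delta\mathbf w^{(k)}\|^2=O(\alpha^2)$ and $\mathbb E\|\sum_{k<T}\boldsymbol\xi^{(k)}\|^2=O(1)$.

*Step 1: a pathwise bound.* Apply Section 3.2 to $\tilde{\mathbf x}$, so that $\mathbf v=\Delta\tilde{\mathbf x}$ and $\mathbf f=\mathbf F(\mathbf x)-\mathbf g^\star$. We have

$$\|\Delta\mathbf f\|\le L(\|\mathbf v\|+\|\Delta\mathbf w\|),\qquad\langle\mathbf v+\Delta\mathbf w,\Delta\mathbf f\rangle_\Lambda\ge0.$$

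For large $T$, the last two terms in Lemma 3 therefore sum to at most $\|\mathbf v\|^2+O(\alpha)\|\Delta\mathbf w\|^2$.

The lemma holds pathwise for every reference point. We use the point $z-b^{(T)}$ and call the resulting energy $V_z$. Summing over $k<T$ gives

$$2\alpha\sum_k\langle\mathbf x^{(k)}-\mathbb 1z,\mathbf f^{(k)}\rangle+V_z^{(T)}\le V_z^{(0)}+Y,\tag{15}$$

where the following quantity does not depend on $z$:

$$Y=\sum_k\Big[O(\alpha)\|\Delta\mathbf w^{(k)}\|^2-2\|\mathbf v^{(k)}\|^2+2\alpha\big\langle\mathbb 1(b^{(k)}-b^{(T)})+\boldsymbol\xi^{(k)},\mathbf f^{(k)}\big\rangle\Big].$$

*Step 2: expectations.* The terms containing $b^{(k)}-b^{(T)}$ have mean zero. Also,

$$\mathbb E\langle G_{k-1-j}\mathbf e^{(j)},\mathbf f^{(k)}\rangle=\mathbb E\langle G_{k-1-j}\mathbf e^{(j)},\mathbf f^{(k)}-\mathbf f^{(j)}\rangle.$$

Expanding $\mathbf f^{(k)}-\mathbf f^{(j)}$ into increments and using the geometric decay gives

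$$2\alpha\sum_k\mathbb E\langle\boldsymbol\xi^{(k)},\mathbf f^{(k)}\rangle\le O(\alpha^2)\sum_k\big(\mathbb E\|\Delta\mathbf f^{(k)}\|^2\big)^{1/2}\le\sum_k\mathbb E\|\mathbf v^{(k)}\|^2+O(\alpha^3T).$$

Hence $\mathbb EY\le O(\alpha^3T)=O(\alpha)$. By (9), $\mathbb E\sup_zV_z^{(0)}\le8nr^2/c+O(\alpha^2)$, where $z$ ranges over the ball defining the gap.

*Step 3: the gap.* For $z=x^\star$, the sum in (15) is nonnegative, so $\mathbb EV_{x^\star}^{(T)}=O(1)$. Since $\mathcal L\sum_{k<T}\tilde{\mathbf x}^{(k)}=\mathbf p^{(T)}-\mathbf p^{(0)}$, it follows that $\mathbb E\|P\hat{\mathbf x}\|=O(1/T)$. By monotonicity, uniformly over the ball,

$$\frac1T\sum_k\langle\mathbf x^{(k)}-\mathbb 1z,\mathbf f^{(k)}\rangle\ge\langle\hat{\mathbf x}-\mathbb 1z,\mathbf F(\mathbb 1z)-\mathbf g^\star\rangle\ge n\langle\hat x_i-z,F(z)\rangle-O(\|P\hat{\mathbf x}\|).$$

Divide (15) by $2\alpha nT$, take the supremum over $z$, and take expectations. The resulting bound is $4r^2/(c\alpha T)+O(1/T)$, as claimed. ∎

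## 6 Convergence Analysis: Optimal Stepsize

We return to exact oracles and allow arbitrary primitive row- and column-stochastic matrices $A,B$. Call $\alpha>0$ *admissible* if (1) has bounded iterates for every dimension, every problem satisfying Assumption 1 with the given $L$, and every starting point.

### 6.1 Technical Lemmas

We test admissibility with $F_i(x)=J_ix/\alpha$ on $\mathbb C^m\cong\mathbb R^{2m}$, now written with column vectors. Let $\mathcal J=\mathrm{Diag}(J_1,\dots,J_n)$ and $\mathbf 1=\mathbb 1\otimes I_m$, and let $n\times n$ matrices act blockwise. If the iterates are bounded, their transform $X(s)$ exists for $|1+s|>1$ and satisfies

$$(I+H(s)\mathcal J)X(s)=\mathbf 1x^{(0)}/s.\tag{16}$$

For small $s$ and $\mathcal J$, put

$$E(s)=\frac cn\mathbf 1^\top\mathcal J(I+G(s)\mathcal J)^{-1}\mathbf 1.$$

By (14) and (16), $(I+G\mathcal J)X=\mathbf 1\xi$ for some $\xi$ with $(sI+E(s))\xi=x^{(0)}$. Since $x^{(0)}$ is arbitrary, admissibility implies

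$$\det(sI+E(s))\ne0\quad\text{for small }s\text{ with }|1+s|>1.\tag{17}$$

**Lemma 5.** If some stepsize is admissible, then $\pi_A\ne\pi_B$, the matrix $K$ is symmetric, and $A^\top\mathbb 1+B\mathbb 1=2\cdot\mathbb 1$. In particular, neither $A$ nor $B$ is doubly stochastic.

*Proof.* Write $Z_S=Z_S(0)$, $\phi=Z_B^\top\pi_A$ and $\psi=Z_A\pi_B$. Then

$$G(0)=\mathbb 1\phi^\top+\psi\mathbb 1^\top,\qquad PG'(0)P=PZ_AZ_BP.$$

We use the bilinear games $J_i=\mathrm i\tau\Omega_i$, with $\Omega_i$ real symmetric and $\tau\downarrow0$.

*Step 1: $\phi+\psi$ is a positive multiple of $\mathbb 1$.* Take $m=1$ and $\Omega_i=\omega_i$. Then $E(s)=\mathrm ic\tau\bar\omega+\frac cn\tau^2\omega^\top G(s)\omega+O(\tau^3)$. By the implicit function theorem, $s+E(s)$ has a root $s=O(\tau)$, and it satisfies

$$|1+s|^2=1-2c\tau^2\bar\omega\Big(\phi+\psi-\frac c{2n}\mathbb 1\Big)^{\!\top}\omega+O(\tau^3).$$

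Since $\omega\in\mathbb R^n$ is arbitrary, (17) forces $\phi+\psi=\ell\mathbb 1$ with $\ell\ge c/(2n)$. As $\pi_B^\top\phi=\pi_A^\top\psi=0$, this excludes $\pi_A=\pi_B$.

*Step 2: $PZ_AZ_BP$ is symmetric.* Suppose not. Choose real $a,b\perp\mathbb 1$ with $\chi=a^\top G'(0)b-b^\top G'(0)a\ne0$. Take $m=2$ and

$$\Omega_i=\delta I+\Sigma_i,\qquad\Sigma_i=\begin{pmatrix}a_i&b_i\\b_i&-a_i\end{pmatrix},\qquad U=\sum_i\phi_i\Sigma_i,\qquad\Gamma=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

With $\Omega=\mathrm{Diag}(\Omega_i)$ and $T_j=\mathbf 1^\top\Omega(G(s)\Omega)^j\mathbf 1$, the Neumann series gives

$$E=\frac cn\sum_{j\ge0}(-1)^j(\mathrm i\tau)^{j+1}T_j.$$

At $\delta=s=0$, we have $G\Omega\mathbf 1=\mathbf 1U$ and $\mathbf 1^\top\Omega\mathbf 1=0$, so every $T_j$ vanishes. By analyticity, $\|T_j\|\le C^{j+1}(|\delta|+|s|)$ near that point. Using $\sum_i\Omega_i=n\delta I$ and $\phi+\psi=\ell\mathbb 1$, direct expansion gives

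$$T_0=n\delta I,\qquad T_2=n\delta U^2+O(\delta^2+|s|),$$

$$T_1=\ell n^2\delta^2I+s(\beta I+\chi\Gamma)+O(|s\delta|+|s|^2).$$

Here $\beta$ is real and $U^2$ is a real multiple of $I$.

Fix $\eta>0$, and substitute $\delta=\eta\tau$ and $s=-\mathrm ic\eta\tau^2+\tau^4w$. Locally uniformly in $w\in\mathbb C$,

$$\tau^{-4}(sI+E(s))\longrightarrow(w+cn\ell\eta^2+\mathrm i\beta')I-\mathrm i\frac{c^2\eta\chi}n\Gamma,$$

with $\beta'$ real. The eigenvalues of $\Gamma$ are $\pm\mathrm i$. The limit is therefore singular at some $w$ with $\operatorname{Re}w=c^2\eta|\chi|/n-cn\ell\eta^2$, which is positive for small $\eta$. Hurwitz's theorem then gives a small root $s$ with $\operatorname{Re}s>0$, contradicting (17).

*Step 3: the matrix identities.* From $(I-S)Z_S=Z_S(I-S)=I-S_\infty$, we obtain

$$K\psi=-\tfrac cn(I-B)\mathbb 1,\qquad K^\top\phi=-\tfrac cn(I-A)^\top\mathbb 1,$$

$$KZ_AZ_BP=P-(I-B)\mathbb 1\phi^\top P.$$

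Thus $K=PKP$ is the inverse, on $\mathbb 1^\perp$, of $P(Z_AZ_B-\frac nc\psi\phi^\top)P$. That matrix is symmetric by Steps 1 and 2, so $K$ is symmetric. Adding the first two identities and using $K(\phi+\psi)=0$ gives $A^\top\mathbb 1+B\mathbb 1=2\cdot\mathbb 1$.

If one matrix were doubly stochastic, this identity would make the other one so too. Then $\pi_A=\pi_B$, which Step 1 excludes. ∎

On a one-way cycle with $n\ge5$, we have $K_{i,i-2}>0=K_{i-2,i}$. So no stepsize is admissible there for any primitive weights.

**Lemma 6.** There is an absolute constant $C$ such that every admissible $\alpha$ satisfies $(\alpha L)^2\le C(2-A_{ii}-B_{ii})$ for every $i$.

*Proof.* Suppose that for some $s$ with $|1+s|>1$, the number $J=-1/H_{ii}(s)$ has $\operatorname{Re}J\ge0$ and $|J|\le\alpha L$. Put $J_i=J$, and $J_j=0$ for $j\ne i$. This problem satisfies Assumption 1, but row $i$ of (16) reads $0=x^{(0)}/s$. Hence no such $s$ exists.

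At $1+s=-5$, expand both resolvents in (14). Since $0\le(A^kB^l)_{ii}\le1$, we get $H_{ii}=-\frac6{25}(1+\beta)$ for a real $\beta$ with $|\beta|\le\frac9{16}$. Thus $0<J<10$, and so $\alpha L<10$.

Let $\epsilon_A=1-A_{ii}$, and list coordinate $i$ first. By the Schur complement formula, row $i$ of $((1+s)I-A)^{-1}$ is

$$\frac{(1,\ \epsilon_Aq_A)}{s+\epsilon_A(1-\chi_A)},\qquad q_A=\sum_{k\ge0}\frac{A_{i,-i}(A_{-i,-i})^k}{\epsilon_A\,(1+s)^{k+1}},\qquad\chi_A=q_AA_{-i,i}.$$

The coefficients of $q_A$ are nonnegative vectors of mass at most one. Also $|\chi_A|\le1$, since $\chi_A$ is the generating function of a return time. Define $\epsilon_B,q_B,\chi_B$ in the same way from $B^\top$. Then

$$\frac1{H_{ii}(s)}=\frac{\big(s+\epsilon_A(1-\chi_A)\big)\big(s+\epsilon_B(1-\chi_B)\big)}{s\,\big(1+\epsilon_A\epsilon_B\,q_Aq_B^\top\big)}.\tag{18}$$

Put $\eta=\min\{\alpha L,1\}/4$ and $1+s=(1+\eta^2/8)e^{\mathrm i\vartheta}$. Parseval's identity and Cauchy–Schwarz give $\int_0^{2\pi}|q_Aq_B^\top|\,d\vartheta\le8\pi/\eta^2$. Hence some $\vartheta\in[\eta,2\eta]$ has $|q_Aq_B^\top|\le8\pi/\eta^3$. At this point, $\operatorname{Re}s\le-\eta^2/4$ and $\eta/2\le|s|\le3\eta$.

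Suppose that $\epsilon_A+\epsilon_B\le\kappa\eta^2$ for a small absolute constant $\kappa$. Then (18) gives $1/H_{ii}=s+O(\kappa\eta^2)$, with an absolute implied constant. So $\operatorname{Re}J>0$ and $|J|\le4\eta\le\alpha L$, which is impossible. Therefore $\epsilon_A+\epsilon_B>\kappa\eta^2\ge\kappa(\alpha L)^2/1600$. ∎

### 6.2 Main Theorem

For a set $S$ of vertices, let $\mathcal N(S)$ be the set of vertices having a neighbor in $S$. Define $h(\mathcal G)=\min_{S\ne\emptyset}|\mathcal N(S)|/|S|$, so that $h(\mathcal G)\le1$.

**Theorem 4.** Let $\mathcal G$ be a connected simple undirected graph with $n\ge2$ nodes, and let $h=h(\mathcal G)$. Consider primitive weights whose off-diagonal entries are supported on $\mathcal G$.

1. There are split weights with $c\ge2/5$ for which (1) converges on every problem satisfying Assumption 1, for all $0<\alpha\le\varepsilon\sqrt h/(2L)$.
2. For any such primitive weights, every admissible stepsize satisfies $\alpha\le C'\sqrt h/L$, where $C'$ is an absolute constant.

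*Proof.* For part 1, let $m=\lceil1/h\rceil$, so that $m|\mathcal N(S)|\ge|S|$ for all $S$. Apply Hall's marriage theorem with $m$ copies of each vertex. Every vertex can then choose a neighbor so that no vertex is chosen more than $m$ times.

Each choice adds weight $1/(m+2)$ to the corresponding edge. Add a further $1/(n(m+2))$ to every edge. The weighted degrees $\nu_i$ lie in $[1/(m+2),1]$, and their mean is at most $3/(m+2)$. Filling in the diagonal gives a symmetric irreducible doubly stochastic $W$ with $\mu\ge h/4$ and $\bar\nu\le3\mu$. Lemma 1 and Theorem 1 now apply.

For part 2, Lemmas 5 and 6 give, for every nonempty $S$,

$$\frac{|S|(\alpha L)^2}{C}\le\sum_{i\in S}\sum_{j\ne i}(A_{ij}+B_{ji})\le\sum_{j\in\mathcal N(S)}(A^\top\mathbb 1+B\mathbb 1)_j=2|\mathcal N(S)|.\qquad∎$$

The optimal stepsize is therefore of order $1/L$ on every connected graph with a perfect matching, however slowly it mixes. On a star it is of order $1/(\sqrt nL)$.

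We have not determined whether the last-iterate rate holds throughout the stepsize range of Theorem 1, or which digraphs admit suitable weights when pushing and pulling must use the same arcs.
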